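\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The optimal form of the Piva--Sala bound for cyclic codes detects prime powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bound C of Piva and Sala estimates the distance of a cyclic code whose defining set contains a run of $\ell$ zeros followed by $s$ blocks of $m$ zeros, with gaps of width $r$. For two families of these patterns we determine the best estimate that is valid over all finite fields and for all lengths not divisible by $\mu=m+r$. Let $m>r\ge5$ and $\lambda\ge7r^3$. For $\ell=\lambda\mu$ and $s=r\lambda+1$ the best estimate is $\lambda\mu+\mu-1$, whereas bound C gives $\lambda\mu+2$. For $\ell=\lambda\mu-r$ and $r\lambda+2\le s\le r\lambda+r-2$ it is $\lambda\mu+\mu-2$ if $r\lambda+r-1$ is a prime power, and $\lambda\mu+\mu-1$ otherwise. Hence no formula built from arithmetic operations, integer parts, greatest common divisors and case distinctions can be an optimal version of bound C.
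\end{abstract}

\section*{Introduction}

The BCH bound, the Hartmann--Tzeng (HT) bound \cite{HT}, the Roos bound \cite{Roos} and the Betti--Sala (BS) bound \cite{BS} share a design. Each looks for a pattern in the defining set of a cyclic code and returns an elementary expression in the parameters of the pattern, valid over every field. Piva and Sala \cite{PS} joined the HT and BS bounds in their bound C, which concerns the pattern $0^\ell(\Delta^r0^m)^s$. Here $0$ marks a zero of the code and $\Delta$ marks a position about which nothing is known.

We ask how far bound C can be improved without changing its hypotheses. Let $\delta(\ell,m,r,s)$ be the least distance of a cyclic code that satisfies them. We compute $\delta$ for two families of patterns, assuming $m>r\ge5$ and $\lambda\ge7r^3$, and writing $\mu=m+r$.

The first family gives an optimal analogue of the BS bound for wide gaps. When $\ell=\lambda\mu$, the first $r\lambda$ short blocks add nothing to the BCH bound $\lambda\mu+1$, and the next block raises $\delta$ to $\lambda\mu+\mu-1$. This exceeds bound C by $\mu-3$, and the direct application of the Roos bound by $r-2$.

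The second family shows that $\delta$ has an arithmetic nature. For $r\lambda+2\le s\le r\lambda+r-2$,
\[
\delta(\lambda\mu-r,m,r,s)=
\begin{cases}
\lambda\mu+\mu-2&\text{if $r\lambda+r-1$ is a prime power,}\\
\lambda\mu+\mu-1&\text{otherwise.}
\end{cases}
\]
The two values differ by only one unit, but this is enough to show that every elementary expression replacing bound C fails to be optimal for infinitely many patterns.

Field-independent bounds are studied in general in \cite{Piva}, where the optimal one is shown to be computable in finite time. Boston \cite{Boston} treats small defining sets by algebraic geometry. Zeh, Wachter-Zeh and Bezzateev \cite{ZWB,ZB} treat periodic patterns through the rational generating function of a word, which is also our starting point. Qiu, Fang and Fu \cite{QFF} derive further bounds of BS type from the singleton procedure.

Our proofs turn a word of small weight into an unusually good rational approximation of an algebraic function. Mahler \cite{Mahler} discovered that such approximations exist in positive characteristic, and our extremal codes adapt Osgood's example of an $r$-th root \cite{Osgood}; see the survey \cite{Las}. To classify the approximations we use cross-ratios of conjugates, an idea found in the work of Mason \cite{Mason} and Voloch \cite{Voloch}.

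The material is arranged in three sections.
\begin{itemize}
\item Section~\ref{prel} defines $\delta$, translates the pattern into conditions on a rational function, and lists the standard tools we need.
\item Section~\ref{main} states and proves a lower bound and a matching construction, and combines them in Theorem~\ref{thm}.
\item Section~\ref{comp} compares the result with earlier bounds and rules out an optimal closed formula.
\end{itemize}

\section{Preliminaries}\label{prel}

\subsection{Background}

Let $C\neq0$ be a cyclic code of length $n$ and distance $d$ over $\FF_q$, with $(n,q)=1$. We write $p$ for the characteristic and $\KK$ for the algebraic closure of $\FF_q$. Fix $\alpha\in\KK$ of order $n$. The defining set $S_C$ consists of the residues $i$ modulo $n$ such that $c(\alpha^i)=0$ for all $c\in C$. The parameters $\ell,m,r,s,\lambda$ are positive integers, and throughout
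\[
\mu=m+r,\qquad \nu=\lambda+1 .
\]
We say that $C$ \emph{contains the pattern} $0^\ell(\Delta^r0^m)^s$ if $S_C$ contains, modulo $n$, a translate $i_0+Z$ of
\[
Z=\{-\ell,\dots,-1\}\cup\{h\mu+j\mid 0\le h<s,\ r\le j<\mu\}.
\]

\begin{theorem}[bound C, general case, \cite{PS}]
If $C$ contains $0^\ell(\Delta^r0^m)^s$, with $\ell\ge m$ and $(n,\mu)\le m$, then
\[
d\ge \ell+1+s-r\lfloor \ell/\mu\rfloor-\max\{(\ell\bmod\mu)-m,\,0\}.
\]
\end{theorem}

For $r=1$ a sharper estimate is given in \cite{PS}. It extends the BS bound, which says that the pattern $0^{\lambda\mu}(\Delta\,0^{\mu-1})^{\lambda+1}$ forces $d\ge\lambda\mu+\mu$.

\begin{definition}
We denote by $\delta(\ell,m,r,s)$ the least distance of a non-zero cyclic code containing $0^\ell(\Delta^r0^m)^s$, over all finite fields and all lengths $n$ with $(n,\mu)\le m$.
\end{definition}

When $m>r$, the condition $(n,\mu)\le m$ is equivalent to $\mu\nmid n$, and it implies $(n,\mu)\le\mu/2<m$.

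\subsection{The DFT as a rational function}

Let $C$ contain the pattern, and let $c\in C$ have weight $w\ge1$. Put $\Gamma=\{\alpha^{-j}\mid c_j\ne0\}$. The shifted Discrete Fourier Transform of $c$ has the form
\[
A_i=c(\alpha^{i_0+i})=\sum_{\gamma\in\Gamma}c_\gamma\gamma^{-i},\qquad c_\gamma\in\KK^*,
\]
and it vanishes for $i\in Z$. Its generating function is
\[
f(t)=\sum_{i\ge0}A_it^i=\sum_{\gamma\in\Gamma}\frac{c_\gamma}{1-t/\gamma}=\frac{\omega(t)}{Q(t)},
\qquad Q=\prod_{\gamma\in\Gamma}(1-t/\gamma).
\]
The expansion of $f$ at infinity is $-\sum_{i\ge1}A_{-i}t^{-i}$. So the vanishing on $Z$ is equivalent to the two conditions
\begin{gather}
\deg\omega\le w-\ell-1,\label{long}\\
f\equiv G(t,t^\mu)\pmod{t^{s\mu+r}}\quad\text{for some $G\in\KK[t,u]$ with $\deg_tG<r$.}\label{short}
\end{gather}
This translation can be reversed.

\begin{lemma}\label{dict}
Let $p\nmid n$, and let $Q\in\KK[t]$ have degree $w$ and $w$ distinct roots, all of them $n$-th roots of unity. If $f=\omega/Q\neq0$ satisfies \eqref{long} and \eqref{short}, then some non-zero cyclic code of length $n$ and characteristic $p$ contains the pattern and has $d\le w$.
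\end{lemma}

\begin{proof}
Expand $f=\sum c_\gamma/(1-t/\gamma)$ in partial fractions, and take a finite field containing $\alpha$ and all the $c_\gamma$. Place $c_\gamma$ in position $j$ when $\gamma=\alpha^{-j}$. This gives a non-zero word of weight at most $w$ in the code whose defining set is $Z$ modulo $n$.
\end{proof}

\subsection{Polynomial modules and function fields}

\begin{fact}[reduced bases, {\cite[Section 6.3]{Kailath}}]\label{red}
A submodule $L\subseteq\KK[u]^m$ of finite codimension $w$ has a basis $F_1,\dots,F_m$, of degrees $e_1\le\dots\le e_m$, such that $\sum e_i=w$ and $\deg\sum a_iF_i=\max_i(\deg a_i+e_i)$ for all $a_i\in\KK[u]$.
\end{fact}

All our function fields have one variable and constant field $\KK$. The degree of a function is its number of zeros, counted with multiplicity.

\begin{fact}[Castelnuovo, {\cite[Theorem 3.11.3]{Sti}}]\label{cast}
If $T=T_1T_2$, where $T_i$ has genus $g_i$ and $[T:T_i]=n_i$, then the genus of $T$ is at most $n_1g_1+n_2g_2+(n_1-1)(n_2-1)$.
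\end{fact}

\begin{fact}\label{abc}
Let $\chi$ be a non-constant element of a function field of genus $g$, and let $N$ be the number of places where $\chi$ takes one of the values $0,1,\infty$. Write $\chi=\chi_0^P$, where $P\ge1$ is a power of $p$ and $\chi_0$ is not a $p$-th power. Then $(\deg\chi)/P\le 2g-2+N$.
\end{fact}

Fact~\ref{abc} is the Hurwitz formula for the separable map $\chi_0$, with only the ramification above $0,1,\infty$ retained.

\section{The optimal bound}\label{main}

\subsection{Statement of the lower bound and of the construction}

\begin{proposition}[lower bound]\label{low}
Let $m>r\ge5$ and $\lambda\ge7r^3$. Let $C\ne0$ be a cyclic code of characteristic $p$ that contains $0^\ell(\Delta^r0^m)^s$, with $\mu\nmid n$.
\begin{itemize}
\item[a)] If $\ell\ge\lambda\mu$ and $s\ge r\lambda+1$, then $d\ge\nu\mu-1$.
\item[b)] If $\ell\ge\lambda\mu-r$ and $s\ge r\lambda+2$, then $d\ge\nu\mu-2$. Equality is possible only if $r\nu-1$ is a power of $p$.
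\end{itemize}
\end{proposition}

\begin{proposition}[construction]\label{up}
Let $m>r\ge2$ and $\lambda\ge1$. In each of the following cases there is a non-zero cyclic code with $(n,\mu)=1$ that contains $0^\ell(\Delta^r0^m)^s$ and has the stated distance.
\begin{itemize}
\item[a)] If $\ell<\lambda\mu+m$ and $s\le r\nu-1$, there is one with $d\le\nu\mu-1$.
\item[b)] If $\ell\le\lambda\mu-r$, $s\le r\nu-2$ and $r\nu-1$ is a power of a prime $p$, there is one of characteristic $p$ with $d\le\nu\mu-2$.
\end{itemize}
\end{proposition}

\begin{remark}
The number of blocks in Proposition~\ref{low}\,a) cannot be lowered. For $\ell=\lambda\mu$ and $s=r\lambda$, the function $1/(1-t^{\lambda\mu+1})$ satisfies \eqref{long} and \eqref{short}. So $\delta(\lambda\mu,m,r,r\lambda)$ equals the BCH value $\lambda\mu+1$.
\end{remark}

\subsection{Proof of the lower bound}

Assume the hypotheses of Proposition~\ref{low}\,a) or b), and suppose that $C$ has a non-zero word of weight
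\[
w\le\nu\mu-2 .
\]
In both cases $\ell\ge\lambda\mu-r$ and $s>r\lambda$. We first show that the points $(\gamma,\gamma^\mu)$, $\gamma\in\Gamma$, lie on a curve $t=R(u)$. The numerator $\omega$ then provides a second curve $u=\psi(t)$, which has very high contact with the first. Finally we classify such pairs of curves.

\begin{lemma}\label{graph}
There is $R=R_1/R_0\in\KK(u)$ of degree $\nu$, written in lowest terms, such that $Y=tR_0(u)-R_1(u)$ vanishes at $(\gamma,\gamma^\mu)$ for every $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
Put $\sigma=s+\lambda$, so that $\sigma>(r+1)\lambda$. For $F\in\KK[t,u]$ let
\[
\varphi(F)=\sum_{\gamma\in\Gamma}c_\gamma\gamma^{1-s\mu}F(\gamma,\gamma^\mu).
\]
We have $\varphi(t^ju^h)=A_i$ with $i=(s-1-h)\mu+(\mu-1-j)$. This index lies in $Z$ for $j<m$ and $h<\sigma$, because $\ell\ge\lambda\mu-r$. Hence
\begin{equation}\label{kill}
\varphi(F)=0\quad\text{whenever }\deg_tF<m\text{ and }\deg_uF<\sigma .
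\end{equation}

Let $V\cong\KK[u]^m$ be the module of polynomials with $\deg_t<m$, and let $L\subseteq V$ consist of those vanishing at all the points $(\gamma,\gamma^\mu)$. At most $(n,\mu)\le m-1$ of these points share a second coordinate. By interpolation, the polynomials with $\deg_t<m-1$ already take arbitrary values at the points. In particular $L$ has codimension $w$. Choose $F_i$ and $e_i$ as in Fact~\ref{red}.

The elements of $V$ with $\deg_u<\sigma$ span a subspace of $V/L$ of dimension $\sum\min(e_i,\sigma)$. By \eqref{kill} this subspace is proper, so $e_m>\sigma$.

\emph{Step 1: the other degrees.} Suppose that $e_1\le\lambda$, and let $k<m$ be the number of indices with $e_i=e_1$. Some non-zero $\KK$-linear combination $F$ of $F_1,\dots,F_k$ has no term $t^ju^{e_1}$ with $j>m-k$. Then $F(t,t^\mu)$ is non-zero and vanishes on $\Gamma$, so $w\le e_1\mu+m-k$. On the other hand,
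\[
w=\sum e_i\ge ke_1+(m-1-k)(e_1+1)+\sigma+1=(m-1)e_1+m-k+\sigma .
\]
Together these give $\sigma\le(r+1)e_1\le(r+1)\lambda$, which is false. Thus $e_1\ge\nu$, and
\begin{equation}\label{roos}
w\ge(m-1)\nu+\sigma+1=m\nu+s>\lambda\mu+1 .
\end{equation}
Our assumption on $w$ also gives
\begin{equation}\label{sum}
e_1+\dots+e_{m-1}\le w-\sigma-1\le(m-1)\nu+r-3 .
\end{equation}
It follows that $e_i+e_j\le2\nu+r-3\le\sigma$ for distinct $i,j<m$.

\emph{Step 2: the function $R$.} The $\KK(u)$-span $H$ of $F_1,\dots,F_{m-1}$ is a hyperplane
\[
H=\Big\{\sum_{j<m}x_jt^j\ \Big|\ \sum_{j<m}\kappa_jx_j=0\Big\}.
\]
The $\kappa_j\in\KK[u]$ are the signed maximal minors of the coefficient matrix of $F_1,\dots,F_{m-1}$, so their degrees are bounded by \eqref{sum}. Since $e_m>\sigma$, every element of $L$ with $\deg_u\le\sigma$ lies in $H$.

Let $H_0\subseteq H$ be the subspace where $\deg_t<m-1$, and let $l_i$ be the coefficient of $t^{m-1}$ in $F_i$, for $i<m$. If all $l_i$ vanish, $H_0$ is spanned by these $F_i$. Otherwise it is spanned by the polynomials $l_jF_i-l_iF_j$. In both cases the generators lie in $L$ and have $\deg_u\le\sigma$, and the same holds after multiplying them by $t$. So $tH_0\subseteq H$.

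In other words, $\sum_{j<m-1}\kappa_jx_j=0$ implies $\sum_{j<m-1}\kappa_{j+1}x_j=0$. Hence there is $R\in\KK(u)$ with $\kappa_{j+1}=R\kappa_j$ for all $j<m-1$. Then $\kappa_0\ne0$, and $H$ consists of the polynomials with $\deg_t<m$ that vanish at $t=R$. From $R^{m-1}=\kappa_{m-1}/\kappa_0$ and \eqref{sum} we get $(m-1)\deg R\le(m-1)\nu+r-3$. As $r<m$, this gives $\deg R\le\nu$.

\emph{Step 3: the points lie on the curve.} Let $F\in\KK[t,u]$ have $\deg_t<m-1$. Then $YF\in H$, so $YF=\sum_{i<m}a_iF_i$ with $a_i\in\KK(u)$. Removing the polynomial parts of the $a_i$ changes $YF$ by an element of $L$, and leaves a polynomial with $\deg_u<e_{m-1}\le\sigma$. By \eqref{kill}, $\varphi(YF)=0$.

We may choose $F$ non-zero at exactly one of the points, so $Y$ vanishes at each of them. Therefore $w\le\mu\deg R+1$, and \eqref{roos} forces $\deg R=\nu$.
\end{proof}

By the lemma we can write $Y(t,t^\mu)=QE$ with $E\in\KK[t]$. The degree of $QE$ is $\nu\mu$ if $R(\infty)=\infty$, and $\nu\mu+1$ otherwise. By \eqref{long},
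\begin{equation}\label{deg}
\deg(\omega E)\le\deg(QE)-\ell-1\le\mu+r .
\end{equation}
Put $\varepsilon=1$ if $R(0)=0$, and $\varepsilon=0$ otherwise. Then $E=t^\varepsilon E_1$ with $E_1(0)\ne0$. We work in $\PP^1\times\PP^1$ with coordinates $(t,u)$. Let $\cY$ be the curve $t=R(u)$, and let $O=(R(0),0)$.

\begin{lemma}\label{second}
There is a non-zero $X=X_0(t)+uX_1(t)$, with $\deg_tX\le r$, such that $X(t,t^\mu)=\omega E$. Let $\cX$ be the curve defined by $X$ as a form of bidegree $(r,1)$. Its intersection multiplicity $M$ with $\cY$ at $O$ satisfies
\begin{equation}\label{M}
M\ge s,\qquad r\nu+1-M\ge\nu\mu+1-w-\varepsilon .
\end{equation}
In particular $r\lambda<M<r\nu$.
\end{lemma}

\begin{proof}
Multiplying \eqref{short} by $QE$ gives $\omega E\equiv(YG)(t,t^\mu)\pmod{t^{s\mu+r}}$. Since $\deg_t(YG)\le r<\mu$, distinct monomials of $YG$ give distinct powers of $t$. Let $X$ be the part of $YG$ of degree at most $1$ in $u$. By \eqref{deg}, we have $X(t,t^\mu)=\omega E$ and $X\equiv YG\pmod{u^s}$.

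Consider the polynomial $\Phi(u)=R_0^r\,X(R(u),u)$, of degree at most $r\nu+1$. It is non-zero, because $Y$ is irreducible and $\deg_uY>\deg_uX$. Its order at $u=0$ is $M$, and the last congruence gives $M\ge s$.

In the finite-dimensional algebra $\KK[t]/(E_1)$ put $u=t^\mu$. There $X=Y=0$ and $u$ is a unit. Also $R_0(u)$ is a unit, because $R_1=tR_0$ and $R_0,R_1$ are coprime. So $t=R_1(u)/R_0(u)$, the algebra is generated by $u$, and $u$ is a root of $\Phi/u^M$. Hence
\[
\deg\Phi-M\ge\deg E_1=\deg(QE)-w-\varepsilon .
\]
This proves \eqref{M} when $\deg(QE)=\nu\mu+1$. When $\deg(QE)=\nu\mu$, we have $\deg R_0<\nu$, and by \eqref{deg} the term $t^ru$ is absent from $X$. Then $\deg\Phi\le r\nu$, and \eqref{M} follows again.
\end{proof}

In case a), inequality \eqref{deg} improves to $\deg(\omega E)\le\mu$, so $X_1$ is constant.

\begin{lemma}\label{irred}
The curve $\cX$ is the graph $u=\psi(t)$ of a rational function $\psi$ of degree $r$.
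\end{lemma}

\begin{proof}
View $X_0,X_1$ as binary forms of degree $r$ and extract their greatest common divisor. This writes $\cX$ as the sum of the graph $\cX'$ of a map $u=\psi(t)$ of degree $r'\ge0$ and of $r-r'$ lines $t=\text{const}$. Suppose that $r'<r$.

Let the line $t=R(0)$ occur $k\le r-r'$ times. Let $a\le\nu$ and $b\le r'\nu+1$ be the intersection multiplicities at $O$ of $\cY$ with this line and with $\cX'$, so that $M=ka+b$. The line is transversal to $\cX'$, and so $a=1$ or $b\le1$.

If $a=1$, or if $b\le1$ and $k<r$, then $M\le(r-1)\nu+2\le r\lambda$, which is false. Hence $k=r$, $r'=0$ and $b\le1$. Now $r\lambda<ra+b<r\nu$ forces $b=1$ and $M=r\lambda+1$.

In case b) this contradicts $M\ge s$. In case a), the equality $b=1$ shows that $\cX'$ is the line $u=0$, so $X_0=0$. Then $\omega E$ is a scalar multiple of $t^\mu$ and $E_1$ is constant. But $\deg E_1\ge\nu\mu-w-\varepsilon\ge1$.
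\end{proof}

Prime powers enter through the next lemma, which does not refer to codes.

\begin{lemma}\label{osc}
Let $r\ge5$ and $\lambda\ge7r^3$, and let $\psi,R$ be rational functions over $\KK$ of degrees $r,\nu$. Suppose that the curves $\cX:u=\psi(t)$ and $\cY:t=R(u)$ meet at a point $O$ with multiplicity $M$, where $r\lambda<M<r\nu$. Then $M=r\nu-1$, and $M$ is a power of $p$. Moreover $R(\psi(t_1))=t_1$ for every ramification point $t_1$ of $\psi$.
\end{lemma}

\begin{proof}
Write $O=(t_*,u_*)$. The two curves are tangent at $O$, and $\cY$ is never tangent to a line $u=\text{const}$. So $\psi$ is unramified at $t_*$, and in particular separable. The remaining intersections have total multiplicity
\[
\rho=r\nu+1-M,\qquad 2\le\rho\le r .
\]
Let $\theta_1,\dots,\theta_r$ be the roots of $\psi(t)=u$ in a splitting field $\Omega$ over $\KK(u)$, and put $\theta_0=R(u)$. These $r+1$ functions are distinct. At a place above $u=a$, the values of $\theta_1,\dots,\theta_r$ are the points of $\psi^{-1}(a)$, each repeated according to its ramification index. In particular, at most one root takes the value $t_*$ at any place.

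\emph{Step 1: cross-ratios.} Take any three distinct roots in any order, say $\theta_1,\theta_2,\theta_3$. Put
\[
T=\KK(\theta_1,\theta_2,\theta_3),\qquad
\chi=\frac{(\theta_0-\theta_1)(\theta_2-\theta_3)}{(\theta_0-\theta_2)(\theta_1-\theta_3)}\in T .
\]
We claim that
\begin{equation}\label{unit}
v(\chi)=0\quad\text{at every place $v$ where none of $\theta_1,\theta_2,\theta_3$ takes the value $t_*$.}
\end{equation}

The three roots have the same degree $D=[T:\KK(u)]/r$ in $T$. We have $D=D_1D_2$, where $D_1=[\KK(\theta_1,\theta_2):\KK(\theta_1)]\le r-1$ and $D_2=[T:\KK(\theta_1,\theta_2)]\le r-2$. Two applications of Fact~\ref{cast} bound the genus of $T$ by
\[
g\le D_2(D_1-1)^2+(D_2-1)(D-1)\le(2r-5)D .
\]

Let $B_{ij}$ be the pull-back of the diagonal of $\PP^1\times\PP^1$ under $(\theta_i,\theta_j)$. It is an effective divisor of $T$, supported where $\theta_i$ and $\theta_j$ have the same value. We have
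\begin{equation}\label{div}
\operatorname{div}\chi=B_{01}+B_{23}-B_{02}-B_{13},\qquad
\operatorname{div}(1-\chi)=B_{03}+B_{12}-B_{02}-B_{13}.
\end{equation}
For $i,j\ge1$ the divisor $B_{ij}$ has degree $2D$. The divisor $B_{0i}$ is the pull-back under $\theta_i$ of the divisor cut by $\cY$ on $\cX\cong\PP^1$. So its part above $t_*$ has degree $MD$ and involves at most $D$ places, while the rest has degree $\rho D\le rD$. Thus $\chi$ takes the values $0,1,\infty$ at no more than $6D+3(r+1)D$ places.

Where $\theta_1$ has the value $t_*$, so does $\theta_0$, whereas $\theta_2$ and $\theta_3$ do not. By \eqref{div}, $\chi$ is non-constant and $\deg\chi\ge MD$. Write $\chi=\chi_0^P$ as in Fact~\ref{abc}. Then
\[
MD/P\le2g-2+(3r+9)D<7rD ,
\]
and so $P>\lambda/7\ge r^3>(r+2)D$. At a place of $T$ as in \eqref{unit}, formula \eqref{div} gives $|v(\chi)|\le(r+2)D$. Since $P$ divides $v(\chi)$, the claim follows.

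Apply \eqref{unit} and \eqref{div} to all orderings of the three roots. We obtain:
\begin{itemize}
\item[$(*)$] at a place where none of three given roots takes the value $t_*$, no value is taken by exactly two of the four functions consisting of $\theta_0$ and these roots.
\end{itemize}

\emph{Step 2: $\rho=2$.} Let $t_1\ne t_*$ have ramification index $k\le r-2$, and work at a place of $\Omega$ above $a=\psi(t_1)$.

Suppose that $R(a)=t_1$. Then $a\ne u_*$, so no root has the value $t_*$. One root with value $t_1$ and two roots with other values contradict $(*)$. Hence $R(a)\ne t_1$.

Suppose next that $k\ge2$. Two roots with value $t_1$ and one root with value outside $\{t_1,t_*\}$ again contradict $(*)$. Hence $k=1$.

It follows that every ramification point of $\psi$ has index at least $r-1$, and that every intersection point other than $O$ comes from a ramification point. At such an intersection $\cX$ is tangent to a line $u=\text{const}$, and so it is transversal to $\cY$. There are therefore exactly $\rho\ge2$ of these intersections.

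By the Hurwitz formula, $\psi$ has at most two ramification points, since $3(r-2)>2r-2$. So $\rho=2$ and $M=r\nu-1$, and both ramification points satisfy $R(\psi(t_1))=t_1$.

\emph{Step 3: $\psi$ is a power map.} After M\"obius transformations of $t$ and of $u$, we may assume that $O=(1,1)$ and that the other intersections are $(0,0)$ and $(\infty,\infty)$.

The extension $\Omega/\KK(u)$ is unramified above $u=1$. At a place where $\theta_1$ has the value $1$, formula \eqref{div} therefore gives $v(\chi)=M$. Thus $p$ divides $r\nu-1$, and so $p\nmid r$.

Suppose that the index at $t=0$ is $r-1$. Take a place $v$ above $u=0$, and let $\theta_r$ be the root that does not vanish there; its value is finite. For $1\le i<r$ we have $v(\theta_i)=v(u)/(r-1)<v(\theta_0)$. Applying \eqref{unit} to the triple $\theta_i,\theta_r,\theta_j$ gives $v(\theta_i-\theta_j)=v(\theta_i)$ for $1\le i<j<r$. So the $r-1$ ratios $\theta_i/\theta_1$ take distinct values at $v$. These values are $(r-1)$-th roots of unity, because $\psi(\theta_i)=\psi(\theta_1)$. Hence $p\nmid r-1$. The same argument applies at $t=\infty$.

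Both ramification points are therefore tame, and the Hurwitz formula shows that both have index $r$. Thus $\psi=t^r$.

\emph{Step 4: $M$ is a power of $p$.} Since $R(0)=0$ and $R(\infty)=\infty$, the function $R^r/u$ has degree $r\nu-1=M$. It takes the value $1$ with multiplicity $M$ at $u=1$, and so nowhere else. Write $R^r/u=\phi^{P'}$ as in Fact~\ref{abc}, and let $M_0=\deg\phi=M/P'$.

As $p\nmid r$, the zeros and poles of $\phi$ other than $0$ and $\infty$ have orders divisible by $r$. So $\phi$ has at most $1+(M_0-1)/r$ distinct zeros, and the same bound holds for its poles. Fact~\ref{abc} gives $M_0\le1+2(M_0-1)/r$. Hence $M_0=1$ and $M=P'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{low}]
Suppose that $C$ has a non-zero word of weight $w\le\nu\mu-2$. By Lemmas~\ref{graph}--\ref{osc}, $M=r\nu-1$ is a power of $p$. Then \eqref{M} gives $2\ge\nu\mu+1-w-\varepsilon$, so $w=\nu\mu-2$. This proves b).

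In case a), $X_1$ is constant, so $\psi=-X_0/X_1$ is a polynomial of degree $r$ and is ramified at $\infty$. Lemma~\ref{osc} gives $R(\infty)=\infty$, that is, $\deg(QE)=\nu\mu$. Now \eqref{deg} gives $\deg(\omega E)<\mu$, so $X_1=0$. This contradicts Lemma~\ref{irred}, and no such word exists.
\end{proof}

\subsection{Proof of the construction}

The following lemma lets us keep the length coprime to $\mu$. It is close to results of Poonen \cite{Poonen}, and we include a proof.

\begin{lemma}\label{ord}
Let $x_1,\dots,x_w$ be non-zero elements of a function field $F$ that are multiplicatively independent modulo $\KK^*$. Then at infinitely many places all the $x_k$ take values in $\KK^*$ of order coprime to $\mu$.
\end{lemma}

\begin{proof}
Consider the classes in $F^*/\KK^*$ that have a positive power in the subgroup generated by the $x_k$. Their divisors lie in a fixed finite set of places, so they form a free abelian group of rank $w$. Let $z_1,\dots,z_w$ represent a basis. Each $x_k$ is a constant times a monomial in the $z_i$, and the matrix of exponents is non-singular. As $\KK^*$ is divisible, we can rescale the $z_i$ so that all these constants equal $1$.

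Let $F$ and the $z_i$ be defined over $\FF_{q_0}$. Let $\kappa$ be the largest divisor of $q_0-1$ whose prime factors all divide $\mu$. The $z_i$ generate a subgroup $(\mathbb Z/\kappa)^w$ of $F^*/F^{*\kappa}$. By Kummer theory, the covering curve $y_i^\kappa=z_i$ $(1\le i\le w)$ is absolutely irreducible. By the Hasse--Weil bound, its number of points over $\FF_{q_0^h}$ tends to infinity with $h$.

At all but boundedly many of these points, every $z_i$, and so every $x_k$, is a non-zero $\kappa$-th power in $\FF_{q_0^h}$. Its order then divides $(q_0^h-1)/\kappa$.

This number is coprime to $\mu$ when $h>\mu$ is prime. Indeed, $(q_0-1)/\kappa$ is coprime to $\mu$. If a prime factor $\pi$ of $\mu$ divides $q_0^h-1$, then $q_0\equiv1\pmod\pi$, and so $(q_0^h-1)/(q_0-1)\equiv h\not\equiv0\pmod\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{up}]
a) Take $n=w=\nu\mu-1$, any prime $p\nmid n$, and $f=t^{r-1}/(1-t^n)$. Condition \eqref{long} holds because $\ell<\lambda\mu+m$. The first $r$ terms of $f$ are $t^{r-1-k}(t^\mu)^{k\nu}$ with $0\le k<r$. The next term has exponent $r\nu\mu-1\ge s\mu+r$. So \eqref{short} holds, and Lemma~\ref{dict} applies.

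b) Put $P=r\nu-1$ and $w=\nu\mu-2$. For $\beta\in\KK$ with $\beta\ne1$, define
\begin{gather*}
U=(1-t)(1-\beta^\mu u)^\nu,\qquad W=(1-\beta t)(1-u)^\nu,\qquad Y=U-W,\\
X=(1-t)^r(1-\beta^\mu u)-(1-\beta t)^r(1-u),\qquad G=\sum_{i=0}^{r-1}U^iW^{r-1-i}.
\end{gather*}
Note that $\deg_tG<r$. Since $P$ is a power of $p$, we have $(1-z)^{r\nu}=(1-z)(1-z^P)$. Therefore
\begin{equation}\label{frob}
YG=U^r-W^r\equiv X\pmod{u^P}.
\end{equation}

Write $(1-z^\mu)^\nu/(1-z)=\sum_{i=0}^{w+1}h_iz^i$, so that $h_1=1$ and $h_w=h_{w+1}=(-1)^\lambda$. With $E=(\beta-1)t(1-t)(1-\beta t)$ we obtain
\[
Y(t,t^\mu)=EQ,\qquad Q=\sum_{i=0}^{w}h_{i+1}(1+\beta+\dots+\beta^i)\,t^i .
\]
The polynomial $X(t,t^\mu)$ is also divisible by $E$. It is non-zero, as its coefficient of $t$ is $r(\beta-1)$. The quotient $\omega=X(t,t^\mu)/E$ has degree at most $\mu+r-3\le w-\ell-1$, which is \eqref{long}. Since $EQ$ has a simple zero at $t=0$, \eqref{frob} gives
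\[
\omega/Q\equiv G(t,t^\mu)\pmod{t^{P\mu-1}} .
\]
This implies \eqref{short}, because $s\le P-1$.

It remains to choose $\beta$. Treat it as an indeterminate, and let $x_1,\dots,x_w$ be the roots of the monic polynomial $x^wQ(1/x)$ in a splitting field $F$ over $\KK(\beta)$. Each $x_k$ is integral over $\KK[\beta]$, and each $x_k/\beta$ is integral over $\KK[1/\beta]$. The product of the $x_k$ is $\pm(1+\beta+\dots+\beta^w)$, so every $x_k/\beta$ is a unit at the poles of $\beta$. Hence $x_k$ is non-constant, and it vanishes at some place $v_k$ where $\beta$ is finite.

Up to sign, the constant and linear coefficients of $x^wQ(1/x)$ are $1+\dots+\beta^w$ and $1+\dots+\beta^{w-1}$. They have no common zero, so $v_k(x_j)=0$ for $j\ne k$. Thus the $x_k$ are distinct and multiplicatively independent modulo $\KK^*$.

By Lemma~\ref{ord}, after discarding finitely many places, we find $\beta\ne1$ in $\KK$ for which $Q$ has $w$ distinct roots, all of order coprime to $\mu$. Let $n$ be the least common multiple of these orders, and apply Lemma~\ref{dict}.
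\end{proof}

In both constructions $n$ may be replaced by any multiple coprime to $p\mu$, so the codes can have rate arbitrarily close to $1$. The two propositions together give our main result.

\begin{theorem}\label{thm}
Let $m>r\ge5$, $\mu=m+r$ and $\lambda\ge7r^3$.
\begin{itemize}
\item[a)] If $\lambda\mu\le\ell<\lambda\mu+m$ and $r\lambda+1\le s\le r\lambda+r-1$, then
\[
\delta(\ell,m,r,s)=\lambda\mu+\mu-1 .
\]
\item[b)] If $\ell=\lambda\mu-r$ and $r\lambda+2\le s\le r\lambda+r-2$, then
\[
\delta(\ell,m,r,s)=
\begin{cases}
\lambda\mu+\mu-2&\text{if $r\lambda+r-1$ is a prime power,}\\
\lambda\mu+\mu-1&\text{otherwise.}
\end{cases}
\]
When $r\lambda+r-1$ is a power of the prime $p$, the minimum is attained in characteristic $p$ and in no other.
\end{itemize}
In all cases the minimum is attained by a code with $(n,\mu)=1$.
\end{theorem}

\begin{example}
Let $m=6$, $r=5$, $\ell=11\lambda-5$ and $s=5\lambda+2$. For $\lambda=896$ the number $5\lambda+4=4484$ is not a prime power, so $\delta=11\lambda+10$. For $\lambda=897$ it is $4489=67^2$, so $\delta=11\lambda+9$. In the second case the bound $11\lambda+10$ still holds in every characteristic except $67$.
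\end{example}

\section{Comparisons and consequences}\label{comp}

Table~\ref{tab} compares Theorem~\ref{thm} with earlier bounds, applied to the pattern alone, for $s=r\lambda+j$. The second row uses a Reed--Solomon non-zero-locator code \cite[Section 4.3]{ZB}. For the third row we view the $s+\lambda$ equally spaced blocks inside the pattern as the sum of $\{0,\mu,\dots,(s-1)\mu\}$ and of $\nu$ consecutive blocks. The latter set has $r\lambda<s$ holes, so the Roos bound gives $m\nu+s$.

\begin{table}[h]
\centering
\caption{Lower bounds for $d-\lambda\mu$ when $m>r\ge5$, $\lambda\ge7r^3$ and $s=r\lambda+j$}\label{tab}
\begin{tabular}{llcc}
\hline
 & length & $\ell=\lambda\mu$ & $\ell=\lambda\mu-r$\\
 & & $1\le j\le r-1$ & $2\le j\le r-2$\\
\hline
bound C & $\mu\nmid n$ & $j+1$ & $j+1$\\
Zeh--Bezzateev & $(n,\mu)=1$ & $1+\lceil j\mu/(r+1)\rceil$ & $1+\lceil j\mu/(r+1)\rceil$\\
Roos & $(n,\mu)=1$ & $m+j$ & $m+j$\\
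optimal & $\mu\nmid n$ & $m+r-1$ & $m+r-2$ or $m+r-1$\\
\hline
\end{tabular}
\end{table}

Call a \emph{closed formula} any expression in $\ell,m,r,s$ built from integer constants by sums, differences, products, integer parts of quotients, greatest common divisors, and case distinctions governed by inequalities. This covers remainders, maxima and divisibility tests, and so it includes bound C.

\begin{corollary}
Let $B(\ell,m,r,s)$ be a closed formula that is a lower bound for $d$ under the hypotheses of bound C. Fix $m>r\ge5$, and put $\ell=\lambda\mu-r$ and $s=r\lambda+2$. Then $B<\delta$ for a set of $\lambda$ of positive lower density. In particular, $\delta$ is not given by a closed formula.
\end{corollary}

\begin{proof}
Consider the integer-valued functions of $\lambda$ that, for some modulus, agree with a polynomial on each residue class once $\lambda$ is large. This family is closed under the permitted operations; compare \cite{CLS}. For ring operations and case distinctions this is clear. A quotient of polynomials is a polynomial with rational coefficients, whose fractional part is periodic, plus a term that tends to $0$ with eventually constant sign. This handles integer parts. For greatest common divisors, remove the common polynomial factor and clear denominators. The greatest common divisor of the remaining values divides a fixed non-zero integer, and so it is periodic.

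Thus $B$ belongs to this family. By Dirichlet's theorem, one of its residue classes contains infinitely many $\lambda$ with $r\lambda+r-1$ prime. On that class $B-(\lambda\mu+\mu-2)$ is eventually a polynomial. By Theorem~\ref{thm} it is non-positive infinitely often, and hence for all large $\lambda$ in the class. Prime powers have density zero, so $\delta=\lambda\mu+\mu-1>B$ for almost all $\lambda$ in the class.
\end{proof}

The same proof applies if $B$ is only required to be valid when $(n,\mu)=1$.

Theorem~\ref{thm} does not determine $\delta$ for all patterns. It leaves out $r\le4$, $m\le r$ and $\lambda<7r^3$, as well as the values of $\ell$ and $s$ outside the stated ranges, and we have not tried to optimize the threshold $7r^3$. The extremal codes may also need large fields. Over a fixed field such as $\FF_2$, Proposition~\ref{low} holds, but we do not claim that it is attained.

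\end{document}
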